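# A Short Proof of the Goodman–Smyth Bounds on Decision Tree Depth

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Goodman and Smyth identified the top-down mutual information algorithm for tree design with a form of Shannon–Fano coding, and went on to bound the average depth of its trees from both sides when the tests are noisy. We give a short, self-contained proof of these bounds. The original case analysis and the separate calculation for noise are replaced by one application of a classical separator argument. The proof never examines the optimal split, and it remains valid when only $2K-3$ fixed tests on $K$ classes are available. We also show that the published upper bound can fail for termination thresholds strictly between $1/3$ and $2/3$. In that range we prove a corrected bound, and at every other threshold we obtain the published bound or a stronger one.**

## I. Introduction

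A decision tree classifies a sample by applying tests one after another, and its running cost is the average number of tests applied. The usual way to design one is to work down from the root, choosing at each node the test most informative about the class. Mutual information was proposed as a selection criterion by Lewis [1] in 1962. In 1988, Goodman and Smyth [2] related the top-down algorithm to the prefix codes described by Fano [3]. Their analysis culminates in a two-sided estimate of the average depth in terms of the information which the tree delivers [2, Th. 4]. That theorem draws on all of their earlier ones, and it is our subject here.

The argument in [2] has four parts. The information at a node is evaluated by a double summation. A balanced split is constructed in three cases, according to the largest class probability. A quadratic calculation carries the balance over to noisy tests. Finally, two identities, stated without proof, sum the result over the tree.

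We know of no later proof of the whole theorem, but its ingredients have been much studied. The summation identities belong to the theory of rooted trees with probabilities, associated with Massey and reviewed by Böcherer [4]. Bellala *et al.* [5] give exact depth formulas of this type, and Li *et al.* [6] use such a sum to bound the total weight of the balanced nodes. Jedynak *et al.* [7] express the information in a noisy question as a function of the probability of the set asked about. Balance is commonly obtained by perturbing an optimal split. Zhang *et al.* [8] move classes from one side to the other. Szewczyk [9, Lemmas 4, 5, and 7], in the course of a much finer study of noiseless Fano codes, moves a cut along the sorted list and distinguishes cases by the sizes of the two sides.

The depth bounds need none of this information about the optimal split. It is enough to take a minimal set of classes whose probability exceeds the threshold (or $2/3$, if that is larger), cut it in two *arbitrarily*, and ask about the heavier piece. This is the $1/3$–$2/3$ separator argument of Lewis, Stearns, and Hartmanis [10], applied to probabilities. Neither it nor the entropy identities are new. Our contribution is the resulting proof, which involves no sorting, exchanges, or cases and is the same at every noise level. It also permits a weaker hypothesis and exposes a necessary correction. The proof occupies Appendix I and invokes none of the results just cited.

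## II. The Top-Down Algorithm and Its Noise Model

Let the class variable $C$ take values in an alphabet $\mathcal C$ of $K\ge2$ letters. We identify a node $v$ with the event that the sample reaches it, write $P(v)$ for its probability, and discard nodes of probability zero. For $A\subseteq\mathcal C$, put $P_v(A)=\Pr\{C\in A\mid v\}$, and let $p_{\max}(v)$ be the largest probability of a single class under $P_v$. The leaf reached is a random variable $T$, and its expected depth is $\bar d$. The tree delivers the information $I(C;T)=H(C)-H(C|T)$. Entropies are in bits, and $H_2$ is the binary entropy function. Trees are finite except in Appendix II.

The noise model is that of [2]. An $m$-ary test is a partition of $\mathcal C$ into $m$ blocks. Given the node and the class, its outcome $Y$ names the correct block with probability $1-\epsilon$ and each other block with probability $\epsilon/(m-1)$, where $0\le\epsilon<1/2$. A binary test is thus a noisy answer to the question "is $C\in A$?" The *gain* of a test at $v$ is $I(C;Y|v)$, the mutual information computed conditionally on the event $v$.

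The algorithm either declares a node a leaf or splits it with an available test of largest gain. We say that *optimal splits are available* if, at every internal node, some available test has the largest gain among all binary tests. The threshold termination rule with parameter $p$ declares $v$ a leaf when $p_{\max}(v)>p$.

## III. Node Splitting and Prefix Coding

For $0\le x\le1$, define

$$g(x)=H_2\bigl(x+\epsilon(1-2x)\bigr)-H_2(\epsilon). \tag{1}$$

*Theorem 1:* The gain of an $m$-ary test is

$$I(C;Y|v)=H(Y|v)-H\Bigl(1-\epsilon,\frac{\epsilon}{m-1},\ldots,\frac{\epsilon}{m-1}\Bigr). \tag{2}$$

In particular, the binary test on $A$ gains $g(P_v(A))$. The value $g(x)$ decreases strictly with $|x-1/2|$, from $g(1/2)=1-H_2(\epsilon)$ to $g(0)=g(1)=0$.

*Proof:* Given in Appendix I.

Equation (2) comprises Theorems 1 and 2 of [2], and the coding interpretation follows just as it does there.

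*Corollary to Theorem 1:* For $\epsilon=0$, the algorithm is Shannon–Fano splitting over the available partitions.

*Proof:* By (2), it selects the partition whose block probabilities are most nearly equal, as measured by their entropy. Each child inherits the distribution restricted to its block and renormalized, and the step is repeated. This is the Shannon–Fano recursion. ∎

As in [2], the blocks need not be consecutive in a sorted list of the classes.

## IV. Bounds on the Average Tree Depth

We can now state the main result.

*Theorem 2:* Let $0<p<1$ and $r=\max\{p,2/3\}$.

a) Every tree of binary tests satisfies

$$\bar d\ \ge\ \frac{H(C)-H(C|T)}{1-H_2(\epsilon)}. \tag{3}$$

b) Suppose also that the tree is designed by the algorithm, that optimal splits are available, and that no node with $p_{\max}(v)>p$ is split. Then

$$\bar d\ \le\ \frac{H(C)-H(C|T)}{H_2\bigl(r+\epsilon(1-2r)\bigr)-H_2(\epsilon)}. \tag{4}$$

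*Proof:* Given in Appendix I.

Part a) is [2, Th. 4a)]. The published form of part b) has the denominator $g(p)$ where (4) has $g(r)$. The two are identical for $p\ge2/3$. For $p\le1/3$ we have $g(p)\le g(2/3)$, so (4) implies the published form. The remaining thresholds are treated in Section V.

*Example:* Take $p=2/3$. Without noise, $g(r)\approx0.918$, and $\bar d$ lies between $I(C;T)$ and $1.09\,I(C;T)$. For $\epsilon=0.1$ the two denominators are about $0.531$ and $0.479$, and $\bar d$ lies between $1.88\,I(C;T)$ and $2.09\,I(C;T)$.

The node bounds from which Goodman and Smyth derive their theorem [2, Th. 3 and Th. 3 Extended] can now be read off from it.

*Corollary to Theorem 2:* For any class distribution, the best binary test gains at least $g(\max\{p_{\max},1/3\})$.

*Proof:* If $p_{\max}\ge1/3$, test the most probable class alone. Otherwise apply (4), with $p=2/3$, to the tree consisting of one optimal split. ∎

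The demand for optimal splits can be relaxed considerably. Divide $\mathcal C$ into two nonempty parts in any way, and continue dividing the parts until only single classes remain. Call the resulting $2K-1$ sets, including $\mathcal C$, a *hierarchy*. They define $2K-3$ nontrivial tests, since the first two parts define the same test. Questions of this kind have been used for noisy search by Chiu and Javidi [11].

*Theorem 2 Extended:* Part b) remains true if, in place of optimal splits, the tests of one fixed hierarchy are available at every internal node.

*Proof:* Given in Appendix II.

For instance, with 36 classes the bound is secured by 69 of the $2^{35}-1$ possible tests, chosen without knowledge of the class distribution or the noise level. Availability is meant in the sense of Section II, so a test repeated along a path must be a fresh measurement.

## V. The Termination Threshold

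For $1/3<p<2/3$, one cannot in general replace $g(r)$ by $g(p)$. Consider three equiprobable classes, with all tests available and the threshold rule as the only termination rule. The root test separates one class from the other two and gains $g(1/3)$. The largest class probabilities at the two children are

$$\frac{1-\epsilon}{1+\epsilon}\ >\ \frac{1-\epsilon}{2-\epsilon}\ >\ \frac13 .$$

If $1/3<p<(1-\epsilon)/(2-\epsilon)$, both children are leaves. Then $\bar d=1$, whereas the published bound would give $\bar d\le g(1/3)/g(p)<1$. There is thus a counterexample at every noise level.

Thresholds above $1/2$ can fail as well. With $\epsilon=0$ and $p=0.6$, the same source gives $\bar d=5/3$, while the published bound is $(\log_2 3)/H_2(0.6)<1.64$.

The discrepancy comes from two uses of the letter $p$ in [2]. It denotes $\max\{p_{\max},1/3\}$ in the node bound and the threshold in the depth bound. The least value of that node bound over distributions with $p_{\max}\le p$ is $g(r)$. Hence (4) is exactly what the original argument yields once the two uses are distinguished. We do not attempt to list the pairs $(p,\epsilon)$ in the middle range for which the published form happens to hold.

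Under the hypotheses of Theorem 2, which allow earlier termination, the denominator $g(r)$ is the best possible for every $p\ge1/3$ and every $\epsilon$. A single optimal split gives equality in (4) for three equiprobable classes when $1/3\le p\le2/3$, and for two classes of probabilities $p$ and $1-p$ when $p\ge2/3$.

## VI. Conclusion

The upper bound of Goodman and Smyth rests on the existence of one adequate question at each node, and the heavier piece of a minimal set of probability above $r$ supplies it. The single chain of inequalities (5) below takes the place of the three cases and the noise calculation in [2, eqs. (28)–(39)]. It also explains the constant $2/3$, which is the least $r$ for which $r/2\ge1-r$.

## Appendix I

*Proof of Theorem 1*

Write $I(C;Y|v)=H(Y|v)-H(Y|C,v)$. Whatever the class, the conditional distribution of $Y$ is a rearrangement of $(1-\epsilon,\epsilon/(m-1),\ldots,\epsilon/(m-1))$, which gives (2). The binary test on a set of probability $x$ answers "yes" with probability

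$$x+\epsilon(1-2x)=\tfrac12+(1-2\epsilon)\bigl(x-\tfrac12\bigr).$$

The remaining assertions follow because $H_2$ decreases strictly with the distance of its argument from $1/2$. ∎

*Proof of Theorem 2*

Let $G_v$ be the gain of the test used at an internal node $v$. By Theorem 1, $G_v\le1-H_2(\epsilon)$.

Under the hypotheses of b), choose $B\subseteq\mathcal C$ minimal under inclusion with $P_v(B)>r$. Such a set exists since $P_v(\mathcal C)=1$. No single class has probability above $r$, so $B$ can be cut into two nonempty pieces. Let $A$ be the heavier piece, or either one in a tie. Since $r\ge2/3$ and $B$ is minimal,

$$1-r\ \le\ r/2\ <\ P_v(A)\ \le\ r. \tag{5}$$

By Theorem 1 the test on $A$ gains at least $g(r)$, and the algorithm's choice gains no less. Thus $G_v\ge g(r)>0$.

Now grow the tree one split at a time from the bare root, where $\bar d=I(C;T)=0$. Splitting a leaf $v$ adds $P(v)$ to $\bar d$. In the sum over leaves which defines $H(C|T)$, it replaces $P(v)H(C|v)$ by $P(v)H(C|Y,v)$, and so it adds $P(v)G_v$ to $I(C;T)$. Every split therefore preserves

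$$I(C;T)\le\bigl(1-H_2(\epsilon)\bigr)\,\bar d\qquad\text{and, in case b),}\qquad I(C;T)\ge g(r)\,\bar d .$$

These are (3) and (4). ∎

## Appendix II

*Proof of Theorem 2 Extended*

In the preceding proof, choose $B$ minimal among the members of the hierarchy with $P_v(B)>r$, and cut it as the hierarchy does. Then $A$ is also a member, so (5) holds and the test on $A$ is available. The rest is unchanged. ∎

*Infinite Trees*

With noise and an unlimited supply of measurements, the threshold rule may generate an infinite tree. Both bounds persist. Let $D$ be the number of tests performed, and let $T_n$ be the leaf reached in the tree truncated at depth $n$. The truncated tree has average depth $\bar d_n=E\min\{D,n\}$, which increases to $\bar d$.

In case b), the finite result gives $\bar d_n\le H(C)/g(r)$, so $\bar d<\infty$. In case a), there is nothing to prove unless $\bar d<\infty$. In either case $D$ is then finite with probability one. Since $T$ determines $T_n$, and $T_n$ determines $T$ when $D\le n$,

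$$0\le I(C;T)-I(C;T_n)=I(C;T|T_n)\le\Pr\{D>n\}\log_2K\longrightarrow0 .$$

Hence (3) and (4) pass to the limit. ∎
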